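# Sample Complexity of Q-learning for Stochastic Shortest Path with Improper Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples Q-learning needs to estimate the optimal Q-function of a stochastic shortest path (SSP) problem to accuracy $\varepsilon$. We work under the classical assumption of Bertsekas and Tsitsiklis, which allows improper policies and costs of either sign, so that the Bellman operator need not be a contraction in any norm. Suppose that costs lie in $[-m,B]$, optimal values lie in $[-B,B]$, and $H$ is the effective horizon that we define, which is always finite. We prove that $\widetilde O(BH^2(B+mH)/\varepsilon^2)$ sweeps of the state-action space suffice, in any adaptively chosen order. A lower bound matches this up to a logarithm, for every deterministic step-size sequence and every weighted average of the iterates. For costs in $[c_{\min},1]$, the rate is $\widetilde\Theta(B^4/(c_{\min}^2\varepsilon^2))$. The analysis also improves the known guarantees for discounted Q-learning and extends to zero-sum games.

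## 1. Introduction

Q-learning (Watkins and Dayan, 1992) is the standard model-free algorithm of reinforcement learning. Its sample complexity in discounted Markov decision processes (MDPs) has been studied at length (Even-Dar and Mansour, 2003; Wainwright, 2019; Qu and Wierman, 2020; Li et al., 2020, 2024), always by means of contraction. Much less is known for SSP, where the agent minimizes its undiscounted cost up to a goal that some policies never reach. Tsitsiklis (1994) proved convergence provided that the iterates stay bounded, and Yu and Bertsekas (2013) proved boundedness in general. Both results are asymptotic. General results on nonexpansive maps control the Bellman residual at slower rates (Bravo and Cominetti, 2024), and the finite-time guarantees specific to SSP concern model-based or modified algorithms (Cohen et al., 2020; Tarbouriech et al., 2021; Chen et al., 2021, 2023). To our knowledge, the sample complexity of Q-learning itself has remained open.

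In this paper we determine it up to one logarithmic factor. The main difficulty is that the minimum over actions turns sampling noise into a downward drift, which nothing damps along an improper policy. A first approach is to enclose the iterates between a strict subsolution and a strict supersolution of the Bellman equation, which we call barriers. With nonnegative costs this loses a factor of the horizon. We recover that factor by passing the barriers through a logarithmic map whose curvature absorbs the variance of the samples. The noise is then measured against fixed functions, so the order of the updates can be arbitrary.

## 2. Preliminaries

**Stochastic shortest path.** There are $S$ states $\mathcal S$, $A$ actions $\mathcal A$, and an absorbing, cost-free goal $g\notin\mathcal S$. A pair $z=(s,a)$ generates a bounded random cost $C$ and a next state $s'\in\mathcal S\cup\{g\}$, which may be dependent. We write $\mathbb E_z$ for the corresponding expectation, $c(z):=\mathbb E_z[C]$ and $PU(z):=\mathbb E_z[U(s')]$. All functions of the state vanish at $g$. A stationary policy is *proper* if it reaches $g$ almost surely from every state, and *improper* otherwise.

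**Assumption 1.** Some policy is proper, and every improper policy has expected total cost $+\infty$ from some state.

**Lemma 1** (Bertsekas and Tsitsiklis, 1991, Prop. 2). *Under Asm. 1, the optimal value $V^\star$ is attained by a proper deterministic policy. It is the unique solution of $V^\star(s)=\min_aQ^\star(s,a)$, where $Q^\star:=c+PV^\star$.*

We use the following quantities.

- $B>0$ and $m\in[0,B]$ are such that $\|V^\star\|_\infty\le B$ and all costs lie in $[-m,B]$. For nonnegative costs, $m=0$.
- $\mathrm{gap}(s,a):=Q^\star(s,a)-V^\star(s)\ge0$.

**Definition 1** (Effective horizon). A number $H$ is an *effective horizon* if some $\tau:\mathcal S\to[0,H]$ satisfies
$$
\tau(s)\ \ge\ 1+P\tau(s,a)-\frac HB\,\mathrm{gap}(s,a)\qquad\text{for all }(s,a).\tag{1}
$$

An action with zero gap shows that $H\ge1$. Summing (1) along a trajectory shows that a proper policy with value $V^\pi$ has expected duration at most $H(1+(V^\pi-V^\star)/B)$. Thus a policy can be much slower than $H$ only if it is also very costly.

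**Lemma 2.** *Under Asm. 1, a finite effective horizon exists. If $c\ge c_{\min}>0$, one may take $H=B/c_{\min}$. If all policies are proper, one may take their largest expected duration.*

**Problem formulation.** Let $Q_0$ be deterministic, and let $\mathcal F_t$ be the history just before the samples of iteration $t$ are drawn. Each pair $z$ receives an $\mathcal F_t$-measurable step size $\eta_t(z)\in[0,1]$. If it is positive, a sample $(C_t(z),s_t'(z))$ is drawn whose law given $\mathcal F_t$ is that of the pair $z$. With $V_t(s):=\min_aQ_t(s,a)$, Q-learning sets
$$
Q_{t+1}(z)=(1-\eta_t(z))\,Q_t(z)+\eta_t(z)\big(C_t(z)+V_t(s_t'(z))\big).\tag{2}
$$
This covers *synchronous* updates of all pairs with a generative model. It also covers updates along a trajectory whose actions depend on the history in any way. Our question is: *how many updates does (2) need to reach $\|Q_t-Q^\star\|_\infty\le\varepsilon$?*

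We measure progress in *epochs*. Let $t_0:=0$, and let $t_{k+1}$ be the first $t$ such that $\sum_{u=t_k}^{t-1}\eta_u(z)\ge1$ for every $z$. Given a time limit $T\geq1$ and $\delta\in(0,1)$, we set
$$
\Lambda:=BH(B+mH),\qquad \ell:=\log(4SAT^2/\delta).
$$

**On the absence of contraction.** Discounted Q-learning is bounded for all step sizes, but this fails in SSP. Take one state and $H\ge2$. One action reaches the goal at no cost. Two others loop, at cost $B/H\pm B/2$ with independent uniform signs. Asm. 1 holds, and $H$ is an effective horizon with $\tau=1$.

Run synchronous updates from $Q_0=0$ with a constant step $\eta$. The difference $X_t$ of the two looping entries is a Rademacher sum with limiting variance at least $\eta B^2/4$. Khintchine's inequality gives $\liminf_t\mathbb E|X_t|\ge B\sqrt{\eta/8}$. The expected average of the two entries increases by at most $\eta(B/H-\mathbb E|X_t|/2)$ per iteration, so it tends to $-\infty$ whenever $\eta>32/H^2$.

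## 3. A first approach: Linear Barriers

The simulation lemmas of Cohen et al. (2020) and Tarbouriech et al. (2021) rescale a value function so that it satisfies a Bellman inequality in a nearby model. We use the following variant of their argument, which does not need positive costs. The sign $\sigma=+1$ gives the upper barrier and $\sigma=-1$ the lower one.

**Lemma 3.** *Let $r\in(0,B]$, $\sigma\in\{\pm1\}$ and $U:=V^\star+\sigma r\tau/H$. For every $s\in\mathcal S$,*
$$
\sigma\Big(\min_a\,(c+PU)(s,a)-U(s)\Big)\le-\frac rH .
$$

The margin $r/H$ allows the iterates to move by about $r$ in $O(H)$ epochs, as long as it exceeds the noise. Hoeffding's inequality bounds the noise by $\widetilde O(B\sqrt\eta)$. For $r\approx\varepsilon$, this calls for $\eta\lesssim\varepsilon^2/(BH)^2$ and leads to
$$
\widetilde O\big(B^2H^3/\varepsilon^2\big)\tag{3}
$$
synchronous iterations. In a discounted MDP, (3) is the suboptimal rate $(1-\gamma)^{-5}\varepsilon^{-2}$. It charges a variance of $B^2$ to every transition, whereas with nonnegative costs a whole optimal trajectory accumulates a variance of only $O(B^2)$. The next section builds this fact into the barriers.

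## 4. Main Result

All of our upper bounds rest on the following lemma, proved in App. B.

**Lemma 4** (Curved barriers). *Let $r\in(0,B]$, $\sigma\in\{\pm1\}$ and $\lambda:=r/(48B(B+mH))$. There are deterministic functions $v$ of the state, with $v(g)=0$, and $q$ of the pair, such that:*

*(a) $\|q-Q^\star\|_\infty\le2r$;*

*(b) $\sigma\big(\min_aq(s,a)-v(s)\big)\le-r/(2H)$ for every $s\in\mathcal S$;*

*(c) $\mathbb E_z\exp\big(\sigma\lambda(C+v(s')-q(z))\big)\le1$ for every pair $z$.*

### 4.1 Upper Bound

**Theorem 1.** *Let Asm. 1 hold and let $\varepsilon\in(0,B]$. Suppose that all step sizes are at most*
$$
\eta(\varepsilon):=\frac{\varepsilon^2}{1728\,\Lambda\ell}.
$$
*With probability at least $1-\delta$, we have $\|Q_t-Q^\star\|_\infty\le\varepsilon$ at every time $t\le T$ by which the number of completed epochs is at least*
$$
65H\Big(\log_2\frac{6B}{\varepsilon}+\frac{\|Q_0-Q^\star\|_\infty}{B}\Big).
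$$

**Corollary 1** (Sample complexity). *Let $Q_0=0$, and suppose that every window of $t_{\rm cov}$ consecutive iterations updates every pair. There is a nonincreasing step-size schedule and a time*
$$
N=O\left(t_{\rm cov}\,\frac{BH^2(B+mH)}{\varepsilon^2}\,\ell\right)
$$
*such that, with probability at least $1-\delta$, $\|Q_t-Q^\star\|_\infty\le\varepsilon$ for all $t\in[N,T]$. The constant step $\eta(\varepsilon)$ achieves the same with an extra factor $\log(6B/\varepsilon)$.*

**Proof sketch.** We write the distance from $Q_t$ to the barrier $q$ as a noise term plus a remainder. The noise is a running average of the variables in Lem. 4(c), and a supermartingale keeps it below half the margin in (b). Monotonicity of the minimum then shows that the remainder falls by $r/(8H)$ per epoch until it is small. Hence $O(H)$ epochs halve the error, after which we move to closer barriers. App. C gives the details.

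**Connection to the discounted analysis.** Li et al. (2024) control the variance of the random iterates $V_t$ by a recursive argument based on the law of total variance (Azar et al., 2013). Condition (c) replaces that recursion. It is a Bellman inequality for the exponential utility of Howard and Matheson (1972), and it does not involve the iterates.

### 4.2 Lower Bound

**Theorem 2.** *For all $B>0$, $m\in[0,B]$ and $H\ge2$, there is an SSP with these parameters, one state and two actions, with the following property. Run synchronous Q-learning from $Q_0=0$ with independent samples and any deterministic step sizes $\eta_t\in[0,1]$ common to both actions. Then, for both pairs $z$ and every $N\ge1$,*
$$
Q^\star(z)-\mathbb E\,Q_N(z)\ \ge\ 2^{-14}\min\left\{B,\ \sqrt{\frac{BH^2(B+mH)}{N}}\right\}.
$$
*If $m=0$, every cost in the instance equals $B/H$.*

The bias has a fixed sign and the bound is nonincreasing in $N$. It therefore also holds for every deterministic convex combination of $Q_0,\dots,Q_N$, including Polyak–Ruppert averages.

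Since $\|Q_t\|_\infty\le tB$, Cor. 1 with $\delta=\varepsilon/(B(T+2))$ bounds the expected error by $2\varepsilon$. The two bounds thus match up to $\ell$ for all $\varepsilon<2^{-14}B$.

### 4.3 Discounting, Games and Greedy Exploration

The following consequences are proved in App. E.

**Corollary 2.** *Consider a $\gamma$-discounted MDP with costs in $[0,1]$, and the usual target $C+\gamma V_t(s')$. Thm. 1 and Cor. 1 hold with $m=0$ and $B=H=(1-\gamma)^{-1}$. Hence $O\big(t_{\rm cov}\,\ell\,(1-\gamma)^{-4}\varepsilon^{-2}\big)$ iterations suffice for every $\varepsilon\le(1-\gamma)^{-1}$.*

In a zero-sum SSP game, $z=(s,a,b)$ also contains the action of a maximizer. Minimax Q-learning (Littman, 1994) is (2) with $V_t(s)$ the value of the matrix game $Q_t(s,\cdot,\cdot)$. Yu (2014) studied its asymptotic convergence in SSP games.

**Corollary 3.** *Suppose that $V^\star(s)$ is the value of the matrix game $(c+PV^\star)(s,\cdot,\cdot)$ for every $s$, with saddle point $(x_s,y_s)$. Suppose also that Asm. 1 holds for the minimizer's problem against $y$ and, with costs negated, for the maximizer's problem against $x$. Then Thm. 1 and Cor. 1 hold for minimax Q-learning, with $H$ an effective horizon of both problems.*

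Finally, consider an agent that always plays $\arg\min_aQ_t(s,a)$ and updates only the pair it plays. A new episode starts whenever it reaches the goal.

**Corollary 4.** *Let Asm. 1 hold, $m=0$ and $Q_0=0$, and use the constant step $\eta(\varepsilon)$ with $\varepsilon\in(0,B]$. With probability at least $1-\delta$, the following holds for all $t\le T$. If the first $t$ steps belong to $K$ episodes with initial states $s^1,\dots,s^K$, their total cost is at most*
$$
\sum_{k=1}^KV^\star(s^k)+3K\varepsilon+\frac{5BSA}{\eta(\varepsilon)}.
$$

With unit costs and $\varepsilon=H=B$, the agent first reaches the goal within $\widetilde O(B^2SA)$ steps, without bonuses or random exploration. This is a stochastic counterpart of the bound of Koenig and Simmons (1993) for deterministic domains.

## 5. Discussion

First consider costs in $[c_{\min},1]$, with $B=\max\{1,\|V^\star\|_\infty\}$ and $H=B/c_{\min}$. In the worst case, Q-learning needs $\widetilde\Theta(B^4/(c_{\min}^2\varepsilon^2))$ samples per pair. The leading minimax rate for finding an $\varepsilon$-optimal policy with a generative model is $B^3/(c_{\min}\varepsilon^2)$ (Chen et al., 2023), which is smaller by a factor $H$.

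Negative costs matter more than in discounted MDPs, where a constant shift removes them. As $m$ grows from $0$ to $B$, the complexity grows from $B^2H^2/\varepsilon^2$ to $B^2H^3/\varepsilon^2$. For $m=B/2$, Thm. 1 with $\varepsilon=B$ permits steps of order $1/(H^2\ell)$. This is within a logarithm of the steps that diverge in Sect. 2.

In discounted MDPs, Li et al. (2024) obtain the rate $(1-\gamma)^{-4}\varepsilon^{-2}$ for $\varepsilon\le1$, with synchronous sampling or a fixed ergodic behavior policy. In terms of the cover time, the bound of Li et al. (2020) is $\widetilde O(t_{\rm cov}(1-\gamma)^{-5}\varepsilon^{-2})$. Cor. 2 gives the fourth power at every accuracy and under adaptive sampling, with a single logarithm. A different model-free algorithm attains the third power at every accuracy (arXiv:2612.20059).

The cause of the lower bound is the bias identified by Thrun and Schwartz (1993). Li et al. (2024) quantified it on an instance with duplicated actions, for constant and rescaled linear steps and up to logarithms. Thm. 2 also uses duplicated actions, but covers all deterministic schedules and loses no logarithm.

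Our step sizes require upper bounds on $B$ and $H$. We also do not treat unbounded costs or outdated entries of $Q_t$, both of which the asymptotic theory allows. Whether data-dependent step sizes can beat Thm. 2 remains open.

## Appendix A. High-probability Event

**Lemma 5.** *Let $\lambda>0$ and $\bar\eta\in(0,1]$. Let $\eta_t\in[0,\bar\eta]$ be $\mathcal F_t$-measurable, and let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_t]\le1$. Set $W_0:=0$ and $W_{t+1}:=(1-\eta_t)W_t+\eta_t\xi_t$. Then*
$$
\mathbb P\Big(\max_{t\le T}W_t>\bar\eta\ell/\lambda\Big)\le(T+1)e^{-\ell}.
$$

*Proof.* Let $L_t:=\exp(\lambda W_t/\bar\eta)$. Since $\eta_t/\bar\eta\le1$, Jensen's inequality gives
$$
\mathbb E[L_{t+1}\mid\mathcal F_t]=L_t^{1-\eta_t}\,\mathbb E\big[(e^{\lambda\xi_t})^{\eta_t/\bar\eta}\mid\mathcal F_t\big]\le L_t^{1-\eta_t}\le L_t+1 .
$$
So $(L_t+T-t)_{t\le T}$ is a nonnegative supermartingale starting at $T+1$. Ville's maximal inequality gives the claim. ∎

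## Appendix B. Useful Results

**Proof of Lem. 2.** If $c\ge c_{\min}$, take $\tau=V^\star/c_{\min}$. Then $\tau(s)-P\tau(s,a)=(c-\mathrm{gap})(s,a)/c_{\min}$, which gives (1).

If all policies are proper, apply Lem. 1 with cost $-1$. It shows that the largest expected duration $\tau$ solves $\tau(s)=1+\max_aP\tau(s,a)$.

In general, a stationary policy that uses only zero-gap actions has expected $n$-step costs bounded by $2B$, by telescoping. It is therefore proper by Asm. 1. The previous case, restricted to zero-gap actions, gives a finite $\tau$ that satisfies (1) for those actions. The finitely many other pairs satisfy (1) once $H$ is large enough. ∎

**Proof of Lem. 3.** We have
$$
(c+PU)(s,a)-U(s)=\mathrm{gap}(s,a)-\frac{\sigma r}H\big(\tau(s)-P\tau(s,a)\big).
$$
If $\sigma=+1$, then by (1) this is at most $-r/H$ for a zero-gap action. If $\sigma=-1$, it is at least $(1-r/B)\,\mathrm{gap}(s,a)+r/H\ge r/H$ for every action. ∎

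**Proof of Lem. 4.** Let $\rho:=12\lambda B=r/(4(B+mH))$. Then
$$
\rho\le\tfrac14,\qquad 4B\rho\le r,\qquad m\rho\le\frac r{4H}.\tag{4}
$$
On $I:=[-3B,3B]$, define
$$
f(u):=\frac1{\sigma\lambda}\log\frac{1-\sigma\lambda(3B-u)}{1-3\sigma\lambda B},\qquad\text{so that}\qquad f'(u)=\frac1{1-\sigma\lambda(3B-u)}.
$$
The function $e^{\sigma\lambda f}$ is affine, and $f(0)=0$. Since $0\le\lambda(3B-u)\le\rho/2$ on $I$,
$$
0\le\sigma(f'(u)-1)\le\rho\qquad\text{for }u\in I.\tag{5}
$$
Take $U$ from Lem. 3. As $\|U\|_\infty\le2B$ and $|C|\le B$, all arguments of $f$ below lie in $I$. Set
$$
v:=f(U),\qquad q:=f(c+PU)+\sigma\rho m .
$$

(a) We have $|c+PU-Q^\star|\le r$, and $|f(u)-u|\le3B\rho$ by (5). Hence $|q-Q^\star|\le r+4B\rho\le2r$.

(b) The function $f$ is increasing with slope at least $3/4$. By Lem. 3 and (4),
$$
\sigma\big(\min_aq(s,a)-v(s)\big)\le-\frac{3r}{4H}+\frac r{4H}=-\frac r{2H}.
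$$

(c) Let $u=U(s')$. Since $C\ge-m$, (5) gives
$$
\sigma\big(f(u+C)-f(u)-C\big)=\int_u^{u+C}\sigma(f'-1)\ \ge\ -\rho m .
$$
Because $e^{\sigma\lambda f}$ is affine, it follows that
$$
\mathbb E_z\,e^{\sigma\lambda(C+v(s'))}\le e^{\lambda\rho m}\,\mathbb E_z\,e^{\sigma\lambda f(C+U(s'))}=e^{\lambda\rho m}\,e^{\sigma\lambda f((c+PU)(z))}=e^{\sigma\lambda q(z)}.\qquad∎
$$

## Appendix C. Proof of Thm. 1

As in Tsitsiklis (1994) and Wainwright (2019), we subtract an averaged noise process and treat the remainder by monotonicity. Inequalities between functions are entrywise.

**Lemma 6.** *Fix $\sigma\in\{\pm1\}$, $r\in(0,B]$, $R\ge0$ and an epoch index $k$. Suppose that all step sizes from time $t_k$ on are at most $\bar\eta:=r^2/(192\Lambda\ell)$. Let $n:=\lceil8H(R/r+2)\rceil$. Outside an event of probability at most $\delta/(2T)$, if $\sigma(Q_{t_k}-Q^\star)\le R$, then*
$$
\sigma(Q_t-Q^\star)\le R+5r\ \text{ for }t_k\le t\le T,\qquad \sigma(Q_t-Q^\star)\le3r\ \text{ for }t_{k+n}\le t\le T .
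$$

*Proof.* Take $\lambda,v,q$ from Lem. 4 and let $\omega:=r/(4H)=\bar\eta\ell/\lambda$. Put
$$
\xi_t(z):=\sigma\big(C_t(z)+v(s_t'(z))-q(z)\big)
$$
if $z$ is updated at time $t$, and $\xi_t(z):=0$ otherwise. Let $W_t(z)$ be the process of Lem. 5 with steps $\eta_t(z)\mathbf 1\{t\ge t_k\}$, which are $\mathcal F_t$-measurable.

By Lem. 4(c) and a union bound, $W_t(z)\le\omega$ for all $z$ and $t\le T$, except with probability $SA(T+1)e^{-\ell}\le\delta/(2T)$. We work on this event and consider $t_k\le t\le T$.

Let $Y_t:=\sigma(Q_t-q)-W_t$ and $y_t:=\max\{0,\max_zY_t(z)\}$. By (2),
$$
Y_{t+1}(z)=(1-\eta_t(z))\,Y_t(z)+\eta_t(z)\,\sigma(V_t-v)(s_t'(z)).\tag{6}
$$
We have $\sigma(Q_t-q)\le y_t+\omega$. The minimum is monotone and commutes with adding constants, so
$$
\sigma\big(V_t(s)-\min_aq(s,a)\big)\le y_t+\omega .
$$
Lem. 4(b) then gives $\sigma(V_t-v)\le y_t-\omega$ on $\mathcal S$, while $V_t-v$ vanishes at $g$. The target in (6) is therefore at most $(y_t-\omega)_+$. In particular, $y_t$ is nonincreasing.

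Over a full epoch, the product of the factors $1-\eta_t(z)$ is at most $e^{-1}\le1/2$ for each $z$. An epoch that starts with $y_t=y$ thus ends with a value at most $\frac12y+\frac12(y-\omega)_+$. This is a decrease of at least $\omega/2$ whenever $y\ge\omega$.

By Lem. 4(a), $y_{t_k}\le R+2r\le n\omega/2$. Hence $y_t\le\omega$ for $t\ge t_{k+n}$. Both claims now follow from $\sigma(Q_t-Q^\star)\le y_t+\omega+2r$ and $\omega\le r/4$. ∎

**Proof of Thm. 1.** Let $J:=\lfloor\log_2(3B/\varepsilon)\rfloor$ and $r_j:=2^{J-j}\varepsilon/3$ for $0\le j\le J$. Then $B/2<r_0\le B$, and $\eta(\varepsilon)\le r_j^2/(192\Lambda\ell)$ for every $j$. We group the epochs into consecutive stages and apply Lem. 6 in stage $j$, with $r=r_j$ and both signs.

- In stage $0$, take $R=\|Q_0-Q^\star\|_\infty$. This stage has at most $17H+16HR/B$ epochs.
- In stage $j\ge1$, take $R=3r_{j-1}=6r_j$. This stage has at most $65H$ epochs.

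By induction, the error is at most $3r_j$ from the end of stage $j$ until time $T$. Moreover $3r_J=\varepsilon$ and $J+1\le\log_2(6B/\varepsilon)$. Only stages with $j<T$ can start before time $T$, so the total failure probability is at most $\delta$. ∎

**Proof of Cor. 1.** With step $\eta\le1$, an epoch lasts at most $2t_{\rm cov}/\eta$ iterations. Also $\|Q_0-Q^\star\|_\infty\le2B$. This gives the claim for the constant step.

For the other claim, use the step $r_j^2/(192\Lambda\ell)$ in stage $j$, and keep the last value afterwards. The preceding proof is unchanged. The stages take at most
$$
\sum_{j\le J}65H\cdot2t_{\rm cov}\cdot\frac{192\Lambda\ell}{r_j^2}=O\Big(\frac{t_{\rm cov}H\Lambda\ell}{\varepsilon^2}\Big)
$$
iterations in total. ∎

## Appendix D. Proof of Thm. 2

**The instance.** Let $p:=1/H\le1/2$. The two actions have the same law. Each reaches the goal with probability $p$ and loops otherwise. The cost, a probability $\kappa$ and a noise amplitude $M_t$ are defined in two cases.

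- If $mH\le2B$, let $C:=pB$, $\kappa:=p$ and $M_t:=V_t$. Here $V_t\ge0$.
- If $mH>2B$, let $\kappa:=m/(2B)\in(p,1/2]$ and $M_t:=B$. Let $C:=B(p-\kappa+\beta)$, where $\beta$ is Bernoulli$(\kappa)$ and independent of the transition.

In both cases $C\in[-m,B]$, $\mathbb EC=pB$ and $Q^\star=V^\star=B$, and (1) holds with $\tau=H$. Moreover,
$$
\kappa H\ge1,\qquad \kappa\ge\frac{B+mH}{3BH}.\tag{7}
$$

Write $X_t:=Q_t(1)-Q_t(2)$. Then $X_{t+1}=(1-\eta_t)X_t+\eta_tZ_t$, where the difference $Z_t$ of the two targets is symmetric given $\mathcal F_t$. We claim that
$$
\mathbb P(|Z_t|\ge M_t\mid\mathcal F_t)\ge\kappa/2,\qquad \mathbb EM_t^2\le4B^2.\tag{8}
$$
In the second case, the two transitions agree with probability at least $1/2$. Independently, the two costs differ with probability $2\kappa(1-\kappa)\ge\kappa$. This gives (8).

In the first case, the transitions differ with probability $2p(1-p)\ge p$. Since $0\le V_t\le Q_t(1)$, Minkowski's inequality gives
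$$
\|Q_{t+1}(1)\|_{L^2}\le(1-\eta_t)\|Q_t(1)\|_{L^2}+\eta_t\big(pB+\sqrt{1-p}\,\|Q_t(1)\|_{L^2}\big).
$$
As $\sqrt{1-p}\le1-p/2$, induction yields $\|Q_t(1)\|_{L^2}\le2B$, and (8) follows.

**Step 1: a small bias forces the two entries to stay close.** Let $d_t:=\mathbb E|X_t|$. By symmetry, $e_t:=B-\mathbb EQ_t(z)$ is the same for both pairs, and $\mathbb EV_t=B-e_t-d_t/2$. Hence
$$
e_0=B,\qquad e_{t+1}=(1-p\eta_t)\,e_t+\tfrac12(1-p)\,\eta_td_t .\tag{9}
$$
In particular, every $e_t$ is positive. Let $R:=e_N$. We may assume $R\le B/256$, since otherwise the theorem holds.

We use $1-x\ge4^{-x}$ on $[0,1/2]$. If $\sum_{t<N}\eta_t<2H$, then (9) gives $R\ge B/16$, which we have excluded. So there is a largest $n$ with $\sum_{t=n}^{N-1}\eta_t\ge2H$. This sum is at most $2H+1\le5H/2$, and therefore $\prod_{t=n}^{N-1}(1-p\eta_t)\ge1/32$. By (9),
$$
e_t\le32R\le\frac B8\quad(n\le t\le N),\qquad G:=\sum_{t=n}^{N-1}\eta_td_t\le128R.\tag{10}
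$$
The indices $t\in[n,N)$ with $\sum_{u=n}^{t-1}\eta_u\ge H$ have total step size at least $H-1\ge1$. So one of them, say $n'$, satisfies $d_{n'}\le G$.

**Step 2: the noise separates the two entries.** Let $w:=2048R/H$ and $\theta:=\min\{1,\sqrt{H/(\kappa N)}\}$. Define
$$
\phi(x):=\begin{cases}x^2/(4w),&|x|\le2w,\\ |x|-w,&|x|>2w.\end{cases}
$$
This function is convex and $1$-Lipschitz, and $0\le\phi(x)\le|x|$. For $y\ge0$, let
$$
\psi_x(y):=\tfrac12\big(\phi(x+y)+\phi(x-y)\big)-\phi(x).
$$
Then $\psi_x$ is nonnegative, nondecreasing and convex. If $|x|\le w$, it equals $y^2/(4w)$ on $[0,w]$, and its tangent at $\theta w$ gives $\psi_x(y)\ge\theta y/2-\theta^2w/4$ for all $y\ge0$.

Apply this with $x=(1-\eta_t)X_t$ and $y=\eta_t|Z_t|$. The symmetry of $Z_t$ and (8) give
$$
\mathbb E[\phi(X_{t+1})\mid\mathcal F_t]\ge\phi(X_t)-\eta_t|X_t|+\frac\kappa2\Big(\frac\theta2\,\eta_tM_t\mathbf 1\{|X_t|\le w\}-\frac{\theta^2w}4\Big).\tag{11}
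$$
When $|X_t|>w$, this uses only $\psi_x\ge0$.

The Cauchy–Schwarz and Markov inequalities, with (8), give
$$
\mathbb E\big[M_t\mathbf 1\{|X_t|>w\}\big]\le2B\sqrt{d_t/w}\le\frac B4+\frac{4Bd_t}w .
$$
In both cases $\mathbb EM_t\ge B-e_t-d_t/2$. By (10) and the choice of $n'$,
$$
\sum_{t=n}^{n'-1}\eta_t\,\mathbb E\big[M_t\mathbf 1\{|X_t|\le w\}\big]\ \ge\ \frac{5HB}8-\frac G2-\frac{4BG}w\ \ge\ \frac{HB}4 .
$$
The last step uses $G/2\le B/4\le HB/8$ and $4BG/w\le HB/4$.

**Step 3: conclusion.** Take expectations in (11) and sum over $n\le t<n'$. This gives
$$
256R\ \ge\ d_{n'}+G\ \ge\ \frac{\kappa\theta HB}{16}-\frac{\kappa N\theta^2w}8\ \ge\ \frac{\kappa\theta HB}{16}-256R,
$$
because $\kappa N\theta^2\le H$. Hence
$$
R\ge2^{-13}B\min\big\{\kappa H,\sqrt{\kappa H^3/N}\big\},
$$
and (7) completes the proof. ∎

## Appendix E. Proofs of Cor. 2–4

**Proof of Cor. 2.** Consider the SSP in which each transition is redirected to $g$ by an independent coin of probability $1-\gamma$. It has the same $Q^\star$, and (1) holds with $\tau\equiv H$ on $\mathcal S$. Take its barriers from Lem. 4.

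Averaging over the coin and applying Jensen's inequality shows that (c) still holds with $C+\gamma v(s')$, where $s'$ now follows the original MDP. Define $\xi_t$ in Lem. 6 with this expression. The target in (6) is then multiplied by $\gamma$, so it is still at most $(y_t-\omega)_+$. The rest of App. C is unchanged. ∎

**Proof of Cor. 3.** App. C uses only Lem. 4 and the fact that the minimum is monotone and commutes with adding constants. The value of a matrix game has both properties. The proofs of Lem. 4(a) and (c) do not involve the minimum, so it remains to prove (b) with the matrix value in its place.

By Lem. 1, the two one-player problems have optimal values $V^\star$ and $-V^\star$. Let $\tau_-$ and $\tau_+$ satisfy (1) for the minimizer's and the maximizer's problem, respectively. Set $U:=V^\star+\sigma r\tau_\sigma/H$. The case $\sigma=-1$ of Lem. 3, applied to each of these problems, gives
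$$
\sum_by_s(b)(c+PU)(s,a,b)\ge U(s)+\frac rH\quad\text{for all }a,\text{ if }\sigma=-1,
$$
$$
\sum_ax_s(a)(c+PU)(s,a,b)\le U(s)-\frac rH\quad\text{for all }b,\text{ if }\sigma=+1.
$$
The function $f$ is convex for $\sigma=-1$ and concave for $\sigma=+1$. By Jensen's inequality, the value of the matrix $f(c+PU)(s,\cdot,\cdot)$ is at least $f(U(s)+r/H)$ in the first case, and at most $f(U(s)-r/H)$ in the second. Then $f'\ge3/4$ and (4) give (b). ∎

**Proof of Cor. 4.** Write $\eta=\eta(\varepsilon)$. Since $Q_0=0\le Q^\star$, we may apply Lem. 6 with $\sigma=+1$, $k=0$, $R=0$ and $r=\varepsilon/3$. With probability at least $1-\delta$,
$$
0\le Q_u\le Q^\star+2\varepsilon\le4B\qquad\text{for all }u\le T.
$$
Following Koenig and Simmons (1993), we use the potential $\Phi_u:=\sum_zQ_u(z)$. Suppose that step $u$ moves from $s_u$ to $s_u'$ at cost $C_u$. The action is greedy, so
$$
\Phi_{u+1}-\Phi_u=\eta\big(C_u+V_u(s_u')-V_u(s_u)\big).
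$$
The update changes the value at $s_u'$ only if $s_u'=s_u$, and then raises it by at most $\eta C_u$. Therefore
$$
(1-\eta)C_u\le\frac{\Phi_{u+1}-\Phi_u}\eta+V_u(s_u)-V_{u+1}(s_u').
$$
The values telescope within each episode and are nonnegative, so
$$
(1-\eta)\sum_{u<t}C_u\le\frac{4BSA}\eta+\sum_{k=1}^K\big(V^\star(s^k)+2\varepsilon\big).
$$
The claim follows from $(1-\eta)^{-1}\le1+2\eta$ and $\eta\le\varepsilon/(1728B)$. ∎
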